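# Which system norms give length independent generalization bounds for deep SSMs? Sharp rates via pulse compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Rácz, Petreczky and Daróczy bound the generalization error of deep State-Space Models (SSMs) by $O(N^{-1/2})$, uniformly in the sequence length. They use the $H_2$ norm of the first SSM and the $\ell_1$ norms of the others. We determine how far these norms can be relaxed for ReLU models of unit $H_\infty$ gain that are read at the last time step. If $\ell_1$ is replaced by $\ell_p$ with $1<p<2$, the exact rate at depth $L$ is $N^{-\frac12(2/p-1)^{L-1}}$, and no learning algorithm does better. If every layer is constrained in its induced $\ell_q$ gain instead, $q\ge2$, the rate $N^{-1/2}$ survives up to logarithms if and only if $q\ge4$. Finally, the product of $\ell_1$ norms is necessary even for 1-Lipschitz models. At fixed width it collapses to a single factor once the first layer is also bounded in $\ell_1$.

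## 1. Introduction

Deep SSMs alternate stable linear systems with static nonlinearities. They are designed for long inputs, so a useful generalization bound should not grow with the input length. Rácz et al. (2024) proved such a bound for inputs of bounded energy. With $N$ samples, its SSM-dependent part is $K_2K_1^{L-1}/\sqrt N$, where $K_2$ bounds an $H_2$ norm and $K_1$ bounds $\ell_1$ norms. The state dimension does not appear.

The $\ell_1$ norm is the largest of the usual system norms. It can exceed the $H_\infty$ norm, which measures the amplification of energy, by an arbitrary factor. We therefore ask:

> *Which system norms are really needed for generalization that is independent of the length and of the state dimension?*

Our contributions are the following.

**The scale between $\ell_1$ and $H_2$.** We assign an $\ell_p$ norm to each layer and find the exact exponent of $N$. The choice of Rácz et al. is extremal: weakening any one of their $\ell_1$ norms along this scale destroys the rate. Weakening all of them makes the exponent decay geometrically with depth.

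**A threshold at the $\ell_4$ gain.** The $\ell_1$ norm is the induced $\ell_\infty$ gain. Bounding the $\ell_4$ gain of every layer still gives $N^{-1/2}$ up to logarithms. No $\ell_q$ gain with $2\le q<4$ does.

**The product of norms.** The factor $K_1^{L-1}$ is not a matter of output scale. Whether it is needed depends on the first layer.

**Outline of the paper.** Section 2 reviews earlier work, and Section 3 describes the result informally. Section 4 gives the setting and Section 5 the theorems with proof sketches. Section 6 evaluates the exponents. Complete proofs are in the Appendix.

## 2. Related work

**PAC bounds for SSMs.** The closest work is Rácz et al. (2024), which contains no lower bound. Our width-free upper bounds add one application of Hölder's inequality to their contraction argument. Liu and Li (2024) treat one linear layer, with a bound that grows with the length. Honarpisheh et al. (2025) treat one selective block, read at the last step. They obtain length independence under a negative spectral abscissa, and a lower bound when the abscissa is nonnegative. Our lower bounds use nilpotent state matrices, so instability plays no part in them. Deep SSMs with a prescribed Lipschitz constant are constructed by Yoshino et al. (2026).

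**Lower bounds for deep networks.** Golowich et al. (2018) show that products of norms are necessary. As Shamir (2026) observes, this reflects the scale of the outputs. He proves that Frobenius norms enter only polynomially once operator norms are fixed. That result does not give length independence, because the Frobenius norm of a convolution on $T$ steps grows like $\sqrt T$. Vardi et al. (2022) show that spectral norms do not control fully connected ReLU networks, but do control shallow convolutional networks with bounded patch overlap. The case $q=2$ of Theorem 5.5 is a weight-sharing counterpart of their negative result. We know of no earlier determination of the intermediate rates.

**Covering bounds.** Bartlett et al. (2017) and, for convolutions, Ledent et al. (2021) combine operator norms with Maurey's sampling method. Their bounds depend logarithmically on the size of the signals. Theorem 5.6(b) is of this type, with the dependence on signal and kernel length removed. Our covers also use Maurey's method, together with medians of random sparse estimates as in Daniely and Granot (2019).

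**Harmonic analysis and signal processing.** We use the sign sequences of Golay, Shapiro and Rudin (see Rudin, 1959) and the $\Lambda(q)$ sets of Bourgain (1989). Both are classical sources of Fourier multipliers. Compressing a coded pulse with a matched filter is standard in radar. Alternating such filters with nonlinear spectral broadening is standard in optics.

## 3. Informal statement of the result

**Learning problem.** We observe $N$ independent labelled sequences of length $T$ and energy at most one. For a model class $\mathcal F$ and inputs $S=(u_1,\dots,u_N)$, put

$$R_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(u_i),\qquad \mathfrak R_N(\mathcal F)=\sup_T\sup_SR_S(\mathcal F),$$

where the $\sigma_i$ are independent uniform signs. Suppose the loss is $L_\ell$-Lipschitz and bounded by $K_\ell$. Then, with probability at least $1-\delta$, every model has generalization gap at most

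$$2L_\ell\,\mathfrak R_N(\mathcal F)+K_\ell\sqrt{2\log(2/\delta)/N}$$

(Shalev-Shwartz and Ben-David, 2014, Chapter 26).

**Theorem 3.1 (Informal theorem).** *Consider ReLU SSMs of depth $L$ and unit gain whose impulse responses after the first layer have $\ell_p$ norm at most one, where $1\le p<2$. With $\theta=2/p-1$, the complexity $\mathfrak R_N$ is of order $N^{-\theta^{L-1}/2}$.*

The mechanism is as follows. One filter of unit gain can independently pass or block $N$ pulses of length $m\approx N$. A pulse of unit energy has height only $m^{-1/2}$, so the choice has little effect on the output. However, a filter of unit $\ell_p$ norm can shorten a suitably coded pulse from length $m$ to $m^\theta$ while keeping a fixed fraction of its energy. Two ReLUs then write a new code on the result, and the process repeats. The final height is of order $m^{-\theta^{L-1}/2}$.

## 4. Formal problem setup

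**Notation.** Write $[n]=\{1,\dots,n\}$. Time intervals consist of integers. A signal is a map $z:\mathbb Z\to\mathbb R^w$ with channels $z^{(j)}$, and $\|z\|_r$ is its $\ell_r$ norm over all times and channels. An *input* is a signal supported in $[T]$ with $\|u\|_2\le1$. For $p\in[1,2]$, let $p'$ be the conjugate exponent and let $\theta(p)=2/p-1=1-2/p'$.

### 4.1. Deep SSMs

An SSM $\Sigma=(A,B,C,D)$ has a Schur matrix $A$ of any size. It acts by causal convolution, $\mathcal S_\Sigma z=H*z$, where $H[0]=D$ and $H[k]=CA^{k-1}B$ for $k\ge1$. Let $\|\Sigma\|_{r\to s}$ be the norm of this map from $\ell_r$ to $\ell_s$. Thus $\|\Sigma\|_{2\to2}$ is the $H_\infty$ norm. Put

$$\|\Sigma\|_p=\max_j\Big(\sum_{j',k}|H_{jj'}[k]|^p\Big)^{1/p}=\|\Sigma\|_{p'\to\infty}.$$

For $p=1$ this is the $\ell_1$ norm of Rácz et al. For $p=2$ it is the largest $H_2$ norm of a row, which is at most $\|\Sigma\|_{2\to2}$. We use the same notation for scalar filters.

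**Definition 4.1.** A deep SSM of depth $L$ and width $w$ is a map

$$z_0=u,\qquad z_l=\rho(\mathcal S_{\Sigma_l}z_{l-1})\quad(l\in[L]),\qquad f(u)=z_L^{(1)}[T],$$

where $\rho$ is the entrywise ReLU.

A weight matrix is an SSM without state, so bias-free MLP layers are included.

**Remark 4.2 (Pooling).** Rácz et al. average over time. Their proof uses only that pooling has norm one on $\ell_\infty$, so it also covers the last-step readout. Under unit gain, averaging forces $|f(u)|\le T^{-1/2}$, which is why our lower bounds use the last step. Our upper bounds also hold for average pooling, by causality and convexity. They hold for every 1-Lipschitz $\rho$ with $\rho(0)=0$.

### 4.2. Assumptions

**Assumption 4.3.** We have $L\ge2$, $w\ge3$, and $\|\Sigma_l\|_{2\to2}\le1$ for every $l$.

Every model is then 1-Lipschitz and takes values in $[0,1]$. Other gain bounds only rescale the class. We study the following subclasses, where $q\in[2,\infty]$ and $K\ge1$.

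| Class | Additional constraint |
|---|---|
| $\mathcal F_{\mathbf p}$, $\mathbf p=(p_1,\dots,p_L)$ | $\lVert\Sigma_l\rVert_{p_l}\le1$ for all $l$ |
| $\mathcal G_q$ | $\lVert\Sigma_l\rVert_{q\to q}\le1$ for all $l$ |
| $\mathcal A_K$ | $\lVert\Sigma_l\rVert_1\le K$ for $l\ge2$ |
| $\mathcal B_K$ | $\lVert\Sigma_l\rVert_1\le K$ for all $l$ |

The norms used in the bound of Rácz et al. correspond to $\mathbf p=(2,1,\dots,1)$.

## 5. Main results

The lower bounds combine two filters. Write $\hat h(\omega)=\sum_kh[k]e^{-\mathrm ik\omega}$.

**Lemma 5.1 (Memory filter).** *Let $m\ge4n$ be a power of two. Let $\nu_1,\dots,\nu_n\in[m/4]$ be distinct, and put $\omega_i=2\pi\nu_i/m$. For $I\subseteq[n]$ define*

$$h_I[k]=\frac2m\Big(1-\frac{|k|}m\Big)_+\sum_{i\in I}\cos(\omega_ik).$$

*Then, for all $p\in[1,2]$,*

$$\hat h_I(\pm\omega_i)=\mathbf 1_I(i),\qquad\|h_I\|_{2\to2}\le1,\qquad\|h_I\|_p^2\le4n\,m^{\theta(p)-1}.$$

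*If $2\le q<\infty$ and $m\ge4n^{q/2}$, the $\nu_i$ can be chosen so that $\|h_I\|_{q\to q}\le C_q$ for all $I$. Here $C_q\ge1$ depends only on $q$.*

**Lemma 5.2 (Compression filter).** *Let $m'\le m$ be powers of two. There are a set $E\subseteq[0,m)$ with $|E|\ge m/4$ and a filter $g=g_{m,m'}$ supported in $[-m,m]$ such that*

$$g[t-\tau]=\frac1{3\sqrt{mm'}}\qquad\text{for all }t\in[0,m'),\ \tau\in E.$$

*Moreover, $\|g\|_{2\to2}\le1$ and $\|g\|_p^2\le m^{\theta(p)}/(2m')$ for all $p\in[1,2]$.*

**Lemma 5.3 (Cascade).** *Let $1\le a<L$, and let $m=m_a\ge m_{a+1}\ge\dots\ge m_L$ be powers of two with $m\ge4n$. Fix frequencies as in Lemma 5.1, and let $T\ge4m(L+1)$. There are inputs $u_1,\dots,u_n$ and models $f_I$, $I\subseteq[n]$, of width three such that*

$$f_I(u_i)=\gamma_i\mathbf 1_I(i),\qquad\gamma_i\ge6\cdot108^{-L}m_L^{-1/2},$$

*with $\gamma_i$ independent of $I$.*

*Let $h_l$ be the unit impulse for $l<a$, the filter $h_I$ for $l=a$, and $g_{m_{l-1},m_l}$ for $l>a$. Then $\|\Sigma_l\|\le\max\{1,\|h_l\|\}$ in each of the norms $\|\cdot\|_p$ and $\|\cdot\|_{q\to q}$. Every state matrix is nilpotent, of size at most $5m$.*

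The three lemmas are proved in Appendix B.

**Theorem 5.4 (Main).** *Let $p_1\in[1,2]$ and $p_2,\dots,p_L\in[1,2)$. Put $\theta_l=\theta(p_l)$ and $\beta_l=\theta_{l+1}\cdots\theta_L$, with $\beta_L=1$. Define*

$$\kappa=\min\Big\{1,\ \min_{l:\,\theta_l<1}\frac{\beta_l}{1-\theta_l}\Big\}.$$

*Then, for all $N\ge1$,*

$$108^{-L}N^{-\kappa/2}\le\mathfrak R_N(\mathcal F_{\mathbf p})\le C(\mathbf p,w)\,N^{-\kappa/2}\log^{3/2}(2N).$$

*If $p_1=2$, then $\kappa=\theta_2\cdots\theta_L$, and the upper bound improves to $2^LN^{-\kappa/2}$ at every width.*

**Theorem 5.5 (Induced gains).** *Let $q\in[2,\infty]$ and $\kappa=\min\{1,(q-2)/2\}$. There is $c_q>0$ such that*

$$c_qN^{-\kappa/2}\le\mathfrak R_N(\mathcal G_q)\le C(q,L,w)\,N^{-\kappa/2}\log^{3/2}(2N).$$

**Theorem 5.6 (The product of $\ell_1$ norms).** *There are absolute constants $c,C>0$ such that*

$$\text{(a)}\qquad108^{-L}\min\Big\{1,\frac{K^{L-1}}{\sqrt N}\Big\}\le\mathfrak R_N(\mathcal A_K)\le2^L\min\Big\{1,\frac{K^{L-1}}{\sqrt N}\Big\},$$

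$$\text{(b)}\qquad c\min\Big\{1,\frac K{\sqrt N}\Big\}\le\mathfrak R_N(\mathcal B_K)\le CL^2w\,\frac{K\log^{3/2}(2wKN)}{\sqrt N}.$$

The slow rates apply to every learning method, including those not based on uniform convergence.

**Corollary 5.7.** *Consider Theorem 5.4 or 5.5 with $\kappa<1$, or Theorem 5.6(a). Fix $N$ and let $T$ be sufficiently large. For every learning algorithm there are an input distribution and a model $f$ in the class with the following property. Given $N$ examples labelled by $f$, the algorithm's predictor $\hat f$ has error $\mathbb E|\hat f(u)-f(u)|$ at least one third of the stated lower bound.*

*Sketch of the proof.* For the lower bounds, we place the memory filter in a layer attaining the minimum in $\kappa$. We then compress as fast as the later norms allow.

When the first layer is constrained only in gain, contraction and Hölder's inequality give the upper bound. Otherwise we replace each SSM by a median of random filters with $M$ taps. The resulting error is $O(M^{-1/2})$ in $\ell_{2/\theta_l}$. Interpolation with the energy bound turns this into an output error $O(M^{-\kappa/2})$. The taps may have arbitrary delays, but only coincidences among sums of delays affect the output. Counting these coincidences gives a cover whose size does not depend on $T$. See Appendices B and C. ∎

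**Discussion and interpretation.** In Theorem 5.4, the exponent $1/2$ is attained exactly when

$$\theta_l+\theta_{l+1}\cdots\theta_L\ge1\qquad\text{for every }l.$$

If $p_1=2$, this forces $p_2=\dots=p_L=1$. For a common exponent $p$, it reads $\theta+\theta^{L-1}\ge1$. This means $p\le4/3$ at depth two and $p\le\sqrt5-1$ at depth three. The threshold tends to $1$ as the depth grows.

For induced gains, the threshold $q=4$ does not depend on the depth. The class $\mathcal G_4$ admits no uniform $\ell_1$ bound. Indeed, $m^{-1/4}g_{m,1}$ has $\ell_4$ gain at most one, by (1) below, and $\ell_1$ norm at least $m^{1/4}/3$. At $q=2$, the complexity does not tend to zero.

The upper bound in Theorem 5.6(a) is essentially that of Rácz et al. Their bound is therefore optimal in the norms it uses, up to an absolute constant per layer, even for models of unit gain. Their assumptions also bound the $\ell_1$ norm of the first layer, although their proof does not use this. Part (b) shows that, under unit gain, this information reduces the depth dependence from exponential to polynomial. The price is a factor $w$ and logarithms.

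## 6. Numerical example

The table lists $2/\kappa$. Up to logarithms and constants, $\varepsilon^{-2/\kappa}$ samples are necessary and sufficient for $\mathfrak R_N\le\varepsilon$.

| Constraint | $L=2$ | $L=3$ | $L=4$ | $L=6$ |
|---|---|---|---|---|
| $\mathbf p=(2,1,\dots,1)$ | 2 | 2 | 2 | 2 |
| $\mathbf p=(2,\frac43,\dots,\frac43)$ | 4 | 8 | 16 | 64 |
| $\mathbf p=(\frac43,\dots,\frac43)$ | 2 | 4 | 8 | 32 |
| $\ell_4$ gain | 2 | 2 | 2 | 2 |
| $\ell_3$ gain | 4 | 4 | 4 | 4 |

For the second row, the Rademacher lower bound needs only three channels, length $32N(L+1)$, and $40N$ states per layer.

## 7. Conclusions

We have determined the length independent rates along two scales of norms that start from $\ell_1$. Behind an $H_2$ first layer, the $\ell_1$ norm cannot be moved towards $H_2$ at all. When every layer is constrained, it can be moved towards $H_\infty$ exactly as far as the $\ell_4$ gain.

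We have not determined the logarithmic factors, the dependence on width in the covering bounds, or the best constant per layer. The lower bounds use ReLU, the last-step readout, and a state dimension polynomial in $N$. The upper bounds do not treat biases or GLU layers.

## References

- Bartlett, P., Foster, D. and Telgarsky, M. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- Bourgain, J. Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.* 162, 1989.
- Daniely, A. and Granot, E. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- Golowich, N., Rakhlin, A. and Shamir, O. Size-independent sample complexity of neural networks. COLT, 2018.
- Honarpisheh, A., Bozdag, M., Camps, O. and Sznaier, M. Generalization error analysis for selective state-space models through the lens of attention. arXiv:2502.01473, 2025.
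- Ledent, A., Mustafa, W., Lei, Y. and Kloft, M. Norm-based generalisation bounds for deep multi-class convolutional neural networks. AAAI, 2021.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces.* Springer, 1991.
- Liu, F. and Li, Q. From generalization analysis to optimization designs for state space models. arXiv:2405.02670, 2024.
- Rácz, D., Petreczky, M. and Daróczy, B. Length independent generalization bounds for deep SSM architectures via Rademacher contraction and stability constraints. arXiv:2405.20278, 2024.
- Rudin, W. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10, 1959.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning.* Cambridge University Press, 2014.
- Shamir, O. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- Vardi, G., Shamir, O. and Srebro, N. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
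- Yoshino, N., Uchida, R., Matsumoto, K. and Yatabe, K. LipSSM: Structurally Lipschitz-bounded cascaded state-space model via metric transfer between consecutive SSM layers. arXiv:2609.30973, 2026.

## Appendix A. Rademacher complexity and other tools

We use the following known results.

1. **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $V\subset\mathbb R^N$ is bounded and $\rho$ is 1-Lipschitz with $\rho(0)=0$, then $\mathbb E\sup_{v\in V}|\sum_i\sigma_i\rho(v_i)|\le2\,\mathbb E\sup_{v\in V}|\sum_i\sigma_iv_i|$.
2. **Massart's lemma.** If $V$ is finite and $N^{-1}\sum_iv_i^2\le\varepsilon^2$ on $V$, then $\mathbb E\max_{v\in V}N^{-1}\sum_i\sigma_iv_i\le\varepsilon\sqrt{2\log|V|/N}$.
3. **Khintchine's inequality.** $\mathbb E(\sum_{i=1}^k\sigma_i)_+\ge\sqrt{k/8}$.
4. **Rudin–Shapiro signs** (Rudin, 1959). For every power of two $b$ there are signs $\epsilon_0,\dots,\epsilon_{b-1}$ with $|\sum_k\epsilon_ke^{\mathrm ik\omega}|\le\sqrt{2b}$ for all $\omega$.
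5. **$\Lambda(q)$ sets** (Bourgain, 1989, Theorem 1). Let $2<q<\infty$. Among any $d$ mutually orthogonal functions $\phi_i$ on a probability space with $|\phi_i|\le1$, there is a subfamily of size at least $d^{2/q}$ on which $\|\sum a_i\phi_i\|_{L_q}\le C(q)\|a\|_2$ for all coefficients $a$.

We also use Riesz–Thorin interpolation. The endpoint norms below are the same for real and complex signals, so it applies with constant one.

## Appendix B. Proofs of the lower bounds

**Proof of Lemma 5.1.** Consider the Fejér kernel

$$F(\omega)=\frac1m\sum_k\Big(1-\frac{|k|}m\Big)_+e^{-\mathrm ik\omega}=\Big|\frac1m\sum_{k=0}^{m-1}e^{\mathrm ik\omega}\Big|^2.$$

It equals $1$ at zero and vanishes at $2\pi\nu/m$ for $\nu\not\equiv0\pmod m$. Its $m$ translates by multiples of $2\pi/m$ sum to $1$. We have

$$\hat h_I(\omega)=\sum_{i\in I}\big(F(\omega-\omega_i)+F(\omega+\omega_i)\big),$$

and the numbers $\pm\nu_i$ are distinct modulo $m$. Hence $0\le\hat h_I\le1$ and $\hat h_I(\pm\omega_i)=\mathbf 1_I(i)$. By Parseval's identity,

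$$\|h_I\|_2^2\le\frac1{2\pi}\int_0^{2\pi}\hat h_I=h_I[0]\le\frac{2n}m.$$

The support has at most $2m$ points. Hölder's inequality therefore gives $\|h_I\|_p^2\le(2m)^{\theta(p)}\cdot2n/m\le4nm^{\theta(p)-1}$.

For $q>2$, apply Bourgain's theorem to the characters of $\mathbb Z/m\mathbb Z$ with frequencies in $[m/4]$. Choose the $\nu_i$ from the resulting subfamily. The orthogonal projection $\mathcal P_I$ onto the characters indexed by $I$ satisfies

$$\|\mathcal P_Ix\|_{L_q}\le C(q)\|x\|_{L_2}\le C(q)\|x\|_{L_q}.$$

Adding its complex conjugate shows that the matrix $\frac2m\sum_{i\in I}\cos\omega_i(t-\tau)$, on any interval of length $m$, has $\ell_q$ operator norm at most $2C(q)$. Partition $\mathbb Z$ into such intervals and apply this matrix on each. The resulting operator obeys the same bound.

Now average over the $m$ translates of the partition. Two times $t,\tau$ share an interval in a fraction $(1-|t-\tau|/m)_+$ of them. The average is therefore convolution with $h_I$. ∎

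**Proof of Lemma 5.2.** Put $b=\lceil m/(2m')\rceil$. This is a power of two, and $m\le2bm'\le2m$. Take $b$ Rudin–Shapiro signs, negated if necessary so that at least half equal $+1$. With $\lambda=1/(3\sqrt{mm'})$, define

$$g[-2km'-j]=\lambda\epsilon_k\quad(0\le k<b,\ -m'\le j<m'),\qquad E=\bigcup_{k:\,\epsilon_k=1}[2km',2km'+m'),$$

and let $g$ vanish elsewhere.

Since $(2b-1)m'\le m$, both $E$ and the support of $g$ lie in the stated intervals. Also $|E|\ge bm'/2\ge m/4$. If $\tau=2km'+j\in E$ with $0\le j<m'$, and $0\le t<m'$, then $|j-t|<m'$. Hence $g[t-\tau]=\lambda$.

The filter is the convolution of a box of length $2m'$ with a dilated sign sequence. Thus $|\hat g|\le2m'\lambda\sqrt{2b}\le2\sqrt2/3<1$. Finally,

$$\|g\|_p^2\le\lambda^2(2m)^{1+\theta(p)}\le\frac{4m^{\theta(p)}}{9m'}.\qquad∎$$

**Proof of Lemma 5.3.** Put $t_l=T-4m(L-l)$ and $\alpha_l=\frac16\,36^{a-l}$. For $a\le l<L$, let $E_l$ be the set of Lemma 5.2 for the pair $(m_l,m_{l+1})$.

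*Inputs.* A uniformly random phase $\varphi$ satisfies $\cos(\omega_it+\varphi)\ge\frac12$ with probability $\frac13$. So there is a phase $\varphi_i$ for which this holds at one third or more of the times $t\in E_a$. Define

$$v_i[t_{a-1}+t]=\frac{\cos(\omega_it+\varphi_i)}{3\sqrt m}\quad(-m\le t<2m),\qquad\psi=\sum_{l=a}^{L-1}\frac{\alpha_l}{\sqrt{m_l}}\mathbf 1_{t_l+E_l},$$

with $v_i=0$ elsewhere. Let $u_i=(v_i,0,\psi)$. This signal is supported in $[T]$, and $\|u_i\|_2^2\le\frac13+\sum_{l\ge a}\alpha_l^2<1$.

*Layers.* We first describe the layers before normalization. Write $d_l=z_l^{(1)}-z_l^{(2)}$. The output of the $l$th SSM is

$$\big(d_{l-1},\,-d_{l-1},\,z_{l-1}^{(3)}\big)\quad(l<a),\qquad\big(x_l,\,x_l-z_{l-1}^{(3)},\,z_{l-1}^{(3)}\big)\quad(l\ge a),$$

where $x_l[t]=(h_l*d_{l-1})[t-4m]$. The delay makes the filter causal, and a shift register of length $5m$ realizes it.

Since $\psi\ge0$, the third channel always equals $\psi$. Also $d_{a-1}=v_i$, and for $l\ge a$,

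$$d_l=\rho(x_l)-\rho(x_l-\psi)=\min\{\rho(x_l),\psi\}.$$

*Supports.* Let $a\le l<L$, and suppose that $d_{l-1}$ is supported in $t_{l-1}+[-m,2m)$. Then $x_l$ is supported in $t_l+[-2m,3m)$. This interval meets the support of $\psi$ only in $t_l+E_l$. By induction, $d_l$ is supported in $t_l+E_l$ for all such $l$.

*Values.* For $0\le t<m$, Lemma 5.1 gives

$$x_a[t_a+t]=\mathbf 1_I(i)\,\frac{\cos(\omega_it+\varphi_i)}{3\sqrt m}.$$

If $i\notin I$, then $d_a=0$, every later $x_l$ vanishes, and the output is zero.

If $i\in I$, then $d_a$ does not otherwise depend on $I$, and neither does the output. Moreover, $d_a=\psi$ on at least a third of $t_a+E_a$. Suppose inductively that $d_l=\psi$ on at least a third of $t_l+E_l$. Then $\|d_l\|_1\ge\alpha_l\sqrt{m_l}/12$. Since $d_l\ge0$, Lemma 5.2 gives

$$x_{l+1}[t_{l+1}+t]=\frac{\|d_l\|_1}{3\sqrt{m_lm_{l+1}}}\ge\frac{\alpha_{l+1}}{\sqrt{m_{l+1}}}\qquad(0\le t<m_{l+1}).$$

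If $l+1<L$, it follows that $d_{l+1}=\psi$ on all of $t_{l+1}+E_{l+1}$. At the last step we obtain $\rho(x_L[T])\ge\alpha_Lm_L^{-1/2}$.

*Normalization.* For each SSM, form the $3\times3$ matrix of the norms of its scalar entries. Its row and column sums are at most $3\max\{1,\|h_l\|\}$. The same quantity bounds $\|\Sigma_l\|_p$ by the triangle inequality, and $\|\Sigma_l\|_{q\to q}$ by Schur's test. Divide every SSM by $3$. By homogeneity the output is divided by $3^L$, and $3^{-L}\alpha_L\ge6\cdot108^{-L}$. ∎

**Lower bounds in Theorems 5.4–5.6.** We use three observations.

- Each class contains the zero model and the model with identity layers. Take every input to be the unit impulse in channel one at time $T$. Khintchine's inequality gives $\mathfrak R_N\ge(8N)^{-1/2}$. This settles the cases with $\kappa=1$, and Theorem 5.6(b) for $K<2$.
- Lemma 5.3 with $n=N$ gives $\mathfrak R_N\ge\frac12\min_i\gamma_i$, by choosing $I=\{i:\sigma_i=1\}$.
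- Appending identity layers or zero channels does not change the output.

*Theorem 5.4 with $\kappa<1$.* Choose $a$ with $\kappa=\beta_a/(1-\theta_a)$. Then $a<L$, because $\beta_L=1$. Let $m_a$ be the least power of two that is at least $(4n)^{1/(1-\theta_a)}$. For $l>a$, let $m_l$ be the largest power of two not exceeding $m_{l-1}^{\theta_l}$.

Lemmas 5.1 and 5.2 give $\|h_l\|_{p_l}\le1$, so $f_I\in\mathcal F_{\mathbf p}$. Also $m_L\le m_a^{\beta_a}\le8n^\kappa$. Hence $\gamma_i\ge2\cdot108^{-L}n^{-\kappa/2}$.

*Theorem 5.5 with $q<4$.* It suffices to take $L=2$. Let $m=m_1$ be the least power of two that is at least $4n^{q/2}$, and let $m_2=1$. Choose the frequencies as in the last part of Lemma 5.1. Interpolation gives

$$\|g_{m,1}\|_{q\to q}\le\|g_{m,1}\|_{2\to2}^{2/q}\,\|g_{m,1}\|_1^{1-2/q}\le m^{1/2-1/q}.\tag{1}$$

Divide $\Sigma_1$ by $C_q$ and $\Sigma_2$ by $m^{1/2-1/q}$. The models now belong to $\mathcal G_q$. Since $m\le8n^{q/2}$, their nonzero outputs are at least $2c_qn^{-(q-2)/4}$ for some $c_q>0$.

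*Theorem 5.6(a).* Take $a=1$, and let $m_1$ be the least power of two that is at least $4n$. Let $m_l$ be the largest power of two not exceeding $\max\{1,m_{l-1}/K^2\}$. Then $\|h_l\|_1\le K$ for $l\ge2$, and $m_L\le\max\{1,8nK^{-2(L-1)}\}$. Hence $\gamma_i\ge2\cdot108^{-L}\min\{1,K^{L-1}/\sqrt n\}$.

*Theorem 5.6(b) with $K\ge2$.* Take $L=2$ and $n=\min\{N,\lfloor K^2/4\rfloor\}$. Let $m_1$ be the least power of two that is at least $4n$, and let $m_2=1$. Both filters have squared $\ell_1$ norm at most $4n\le K^2$. Repeat each input $\lfloor N/n\rfloor\ge N/(2n)$ times, and fill the sample with zero inputs. Khintchine's inequality, applied to each group of repeated inputs, gives

$$R_S\ge\tfrac14\sqrt{n/N}\,\min_i\gamma_i\ge c\min\{1,K/\sqrt N\}.\qquad∎$$

**Proof of Corollary 5.7.** Use the constructions above with $n=2N$. Let the input be uniform on $u_1,\dots,u_{2N}$, and let $I$ be a uniformly random subset. The test input is absent from the sample with probability at least $\frac12$. In that case, given the sample and the test input $u_i$, its label is uniform on $\{0,\gamma_i\}$.

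The expected error is thus at least $\frac14\min_i\gamma_i$ on average over $I$, and hence for some $I$. With $n=2N$, this is at least $1/(2\sqrt2)>1/3$ times the stated bound. ∎

## Appendix C. Proofs of the upper bounds

### C.1. The width-free bounds

Let $X_l=N^{-1}\sum_i\sigma_iz_l(u_i)$ and $R_l=\mathbb E\sup_f\|X_l\|_\infty$. Since $\|\Sigma_1\|_{2\to\infty}\le1$, contraction gives

$$R_1\le2\,\mathbb E\|X_0\|_2\le2N^{-1/2}.$$

Assumption 4.3 implies $\|X_{l-1}\|_2\le1$. In $\mathcal F_{\mathbf p}$, Hölder's inequality therefore gives

$$\|\mathcal S_{\Sigma_l}X_{l-1}\|_\infty\le\|X_{l-1}\|_{p_l'}\le\|X_{l-1}\|_\infty^{\theta_l}.$$

By contraction and Jensen's inequality, $R_l\le2R_{l-1}^{\theta_l}$. Hence $R_L\le2^LN^{-\beta_1/2}$. If $p_1=2$, then $\kappa=\beta_1$, because $\beta_l\ge\beta_1$ for all $l$. This proves that case of Theorem 5.4.

In $\mathcal A_K$ we have $R_l\le2KR_{l-1}$ instead. Together with $|f|\le1$, this proves Theorem 5.6(a). ∎

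### C.2. A cover that does not depend on the length

**Proposition C.1.** *Let $K\ge1$, $p_l\in[1,2)$, $\theta_l=\theta(p_l)$, $r_l\in[2,\infty]$ and $0<\kappa\le1$. Suppose that*

$$\kappa(1-\theta_l)\le1-2/r_l\qquad(l\in[L]).$$

*Let $\mathcal F$ satisfy Assumption 4.3, with $\|\Sigma_l\|_{p_l}\le K$ for all $l$ and $\|\Sigma_l\|_{r_{l-1}\to r_l}\le1$ for $l\ge2$. Suppose that all inputs in $S$ vanish outside a finite nonempty set $\Omega$ of times.*

*Let $J$ be the least odd integer with $J+1\ge4/\min_l\theta_l$, and put $P=2|\Omega|(wJN)^L$. Then, for an absolute constant $C$,*

$$R_S(\mathcal F)\le CL^{3/2}w\sqrt{J\log P}\,\log(2N)\,(K^2/N)^{\kappa/2}.$$

*Proof.* Fix a model $f$ and an integer $M\in[N]$.

**Step 1: sampling one layer.** We drop the index $l$ and put $s=2/\theta\in[2,\infty)$. Then $(2-p)s/2=p$ and $1-p/s=p/2$. Let $z$ satisfy $\|z\|_2\le1$ and be supported on at most $P$ times. Put $y=H*z$.

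Let $\eta=1/(wPN)$. Round each coefficient of $H/K$ towards zero to a multiple of $\eta$, and call the result $G$. Each row of $H/K-G$ has $\ell_p$ norm at most one and entries of modulus at most $\eta$. Its $\ell_s$ norm is thus at most $\eta^{p/2}\le\sqrt\eta$. Since $\|z\|_1\le\sqrt{wP}$, Minkowski's inequality gives

$$\|y-KG*z\|_s\le Kw^{1/s}\sqrt\eta\,\sqrt{wP}\le K\sqrt{w/M}.\tag{2}$$

A random *tap* for row $j$ selects $(j',k)$ with probability $|G_{jj'}[k]|^p$ and returns the signal

$$t\mapsto K\operatorname{sgn}(G_{jj'}[k])\,|G_{jj'}[k]|^{1-p}\,z^{(j')}[t-k].$$

With the remaining probability it has coefficient zero and delay zero. Its mean is $K(G*z)^{(j)}$. Its second moment at time $t$ is $K^2V_j[t]$, where

$$V_j=\sum_{j'}|G_{jj'}|^{2-p}*(z^{(j')})^2.$$

Young's inequality gives

$$\|V_j\|_{s/2}\le\sum_{j'}\|G_{jj'}\|_p^{2-p}\|z^{(j')}\|_2^2\le1.$$

Let $\tilde y^{(j)}$ be the pointwise median of $J$ independent averages, each of $M$ independent taps. If the median deviates from the mean, then at least $(J+1)/2$ of the averages deviate as much. For $x\ge1$, Chebyshev's inequality therefore gives

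$$\Pr\Big(|\tilde y^{(j)}[t]-K(G*z)^{(j)}[t]|>2xK\sqrt{V_j[t]/M}\Big)\le2^J(2x)^{-(J+1)}\le x^{-2s}.$$

So the $s$th moment of this deviation is at most $2(2K\sqrt{V_j[t]/M})^s$. Summing over $j$ and $t$ yields

$$\mathbb E\|\tilde y-KG*z\|_s^s\le2w(2K/\sqrt M)^s.$$

Put $e=\|\tilde y-y\|_s$. Using (2) and $s\ge2$, we conclude that

$$(\mathbb Ee^2)^{1/2}\le4K\sqrt{w/M}.\tag{3}$$

**Step 2: restoring the energy bound.** Let $\Pi\tilde y$ be the point of the $\ell_2$ unit ball nearest to $\tilde y$ in $\ell_s$. Restricting a candidate to the finite support of $\tilde y$ can only improve it. Hence the nearest point exists and is supported there. It is unique by strict convexity, so $\Pi$ commutes with permutations of time.

Since $\|y\|_2\le1$, the error $\xi=\Pi\tilde y-y$ satisfies $\|\xi\|_2\le2$ and $\|\xi\|_s\le2\min\{e,1\}$. If $r\ge s$, then $\|\xi\|_r\le\|\xi\|_s$. If $r<s$, Hölder's inequality gives

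$$\|\xi\|_r\le\|\xi\|_s^\lambda\|\xi\|_2^{1-\lambda},\qquad\lambda=\frac{1-2/r}{1-\theta}\ge\kappa.$$

In both cases $\|\xi\|_r\le2e^\kappa$.

Define a surrogate network by $\tilde z_0=u$ and $\tilde z_l=\rho(\Pi\tilde y_l)$, where $\tilde y_l$ is computed from $\tilde z_{l-1}$ as in Step 1. Its output is $\tilde f(u)=\tilde z_L^{(1)}[T]$. The taps are independent across layers and are shared by all inputs.

We have $\|\tilde z_l\|_2\le1$, and $\tilde z_l$ is supported on at most $|\Omega|(wJM)^l\le P$ times. Thus (3) applies to each layer, conditionally on the earlier ones. Moreover,

$$\|\tilde z_l-z_l\|_{r_l}\le2e_l^\kappa+\|\tilde z_{l-1}-z_{l-1}\|_{r_{l-1}},$$

where the last term is absent for $l=1$. By Minkowski's and Jensen's inequalities, every input in $S$ satisfies

$$\big(\mathbb E|\tilde f(u_i)-f(u_i)|^2\big)^{1/2}\le\varepsilon_M:=8L\sqrt w\,(K^2/M)^{\kappa/2}.$$

Some realization of $\tilde f$ is therefore within $\varepsilon_M$ of $f$ in root mean square on $S$.

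**Step 3: counting surrogates.** A surrogate has $Q=LwJM$ taps. Each tap has a source channel, a coefficient and an integer delay. The first two can be chosen in at most $w(2/\eta+1)\le P^3$ ways, from a list that does not depend on $f$. Fix these choices and regard the $Q$ delays as variables.

A *formal time of level $l$* is an expression $t+k_1+\dots+k_l$. Here $t\in\Omega$, and $k_j$ is one of the delay variables of layer $j$. Together with the constant $T$, there are at most $P$ such expressions for $0\le l\le L$.

The *pattern* of a delay vector is the set of equalities between these expressions that it satisfies. There are fewer than $P^2$ possible equalities. A pattern is determined by the affine subspace of $\mathbb R^Q$ that it defines, and at most $Q$ of its equalities suffice to define that subspace. Hence there are at most $P^{2Q}$ patterns.

Suppose that two delay vectors have the same pattern. Send the value of each expression under the first vector to its value under the second. This is a well-defined bijection of finite sets. Extend it to a permutation $\pi$ of $\mathbb Z$, which fixes $T$ and every point of $\Omega$.

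We claim that the two surrogates satisfy $\tilde z_l'[\pi(t)]=\tilde z_l[t]$ for all $t$, on each input in $S$. This is clear for $l=0$. The signal $\tilde z_{l-1}$ is supported on the values $\tau$ of formal times of level $l-1$. If a tap of layer $l$ has delays $k$ and $k'$ in the two surrogates, then $\pi(\tau+k)=\pi(\tau)+k'$ for all these $\tau$. So the outputs of this tap correspond under $\pi$. Averages, medians, $\Pi$ and $\rho$ commute with $\pi$, which proves the claim.

Since $\pi(T)=T$, the two surrogates agree on $S$. We have thus obtained an $\varepsilon_M$-cover of $\mathcal F$ on $S$ with at most $P^{5LwJM}$ elements.

**Step 4: chaining.** Use these covers for $M=1,2,4,\dots,M_*$, where $N/2<M_*\le N$. Write $f$ as a telescoping sum of its approximations, starting from zero, plus a remainder of size at most $\varepsilon_{M_*}$.

The increment at level $M$ has size at most $3\varepsilon_M$ and takes at most $P^{10LwJM}$ values. Massart's lemma gives

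$$R_S(\mathcal F)\le\varepsilon_{M_*}+3\sum_M\varepsilon_M\sqrt{\frac{20LwJM\log P}N}.$$

Since $\kappa\le1$, we have $\varepsilon_M\sqrt{M/N}\le\varepsilon_N$ and $\varepsilon_{M_*}\le\sqrt2\,\varepsilon_N$. The sum has at most $\log_2(2N)$ terms. ∎

### C.3. The remaining upper bounds

Let $0<\zeta\le1$, and let $\bar u$ be obtained from $u$ by deleting all entries of modulus at most $\zeta$. For $r\ge2$,

$$\|u-\bar u\|_r\le\zeta^{1-2/r}.$$

The truncated sample is supported on a nonempty set $\Omega$ with $|\Omega|\le N\zeta^{-2}$. In each case below we choose $\zeta$ so that $|f(u)-f(\bar u)|\le1/N$ for every model. Truncation then changes $R_S$ by at most $1/N$, and we apply Proposition C.1 to the truncated sample.

*Theorem 5.4 with $p_1<2$.* Put $\beta_0=\theta_1\beta_1>0$, and define $r_l$ by $1-2/r_l=\beta_l$ for $0\le l\le L$. Interpolate between $\|\Sigma_l\|_{2\to2}\le1$ and $\|\Sigma_l\|_{p_l'\to\infty}\le1$ with parameter $\beta_l$. Since

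$$\frac{1-\beta_l}2+\frac{\beta_l}{p_l'}=\frac{1-\theta_l\beta_l}2=\frac1{r_{l-1}},$$

we obtain $\|\Sigma_l\|_{r_{l-1}\to r_l}\le1$ for every $l\in[L]$. Hence $|f(u)-f(\bar u)|\le\zeta^{\beta_0}$, and we take $\zeta=N^{-1/\beta_0}$. The condition on $\kappa$ holds by its definition. The proposition applies with $K=1$ and $\log P\le C(\mathbf p,w)\log(2N)$.

*Theorem 5.5.* For $q=2$, use $|f|\le1$. For $q>2$, take $K=1$, $p_l=q'$ and $r_l=q$. Then

$$\|\Sigma_l\|_{p_l}=\|\Sigma_l\|_{q\to\infty}\le1,\qquad\theta_l=1-2/q.$$

The condition on $\kappa$ becomes $\kappa\le(q-2)/2$. Every model is 1-Lipschitz on $\ell_q$, so we take $\zeta=N^{-1/(1-2/q)}$.

*Theorem 5.6(b).* Take $p_l=1$, $r_l=2$ and $\kappa=1$, so that $J=3$. Every model is $K^L$-Lipschitz on $\ell_\infty$, so we take $\zeta=K^{-L}/N$. Then $\log P\le CL\log(2wKN)$, which gives the stated bound. ∎
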